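# A Sharp Shift Threshold for Peaceman–Rachford ADI on Non-Hermitian Sylvester-like Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the linear matrix equation complementarity problem (LMECP). Given $A\in\mathbf R^{m\times m}$, $B\in\mathbf R^{n\times n}$ and $F\in\mathbf R^{m\times n}$, it asks for a matrix $X$ with

$$X\ge 0,\qquad W=AX+XB-F\ge 0,\qquad \langle X,W\rangle=0. \tag{1}$$

The inequalities are entrywise and $\langle X,W\rangle=\mathrm{Tr}(X^\top W)$. Obstacle problems and two-asset American options with separable operators take this form on a tensor-product grid.

We study how small the shift of the Peaceman–Rachford alternating direction implicit (ADI) method for (1) may be. For a constant shift, we divide the lower bounds of Zheng [11] for $H_+$-matrices and for symmetric positive definite matrices by at least $3+2\sqrt3\approx6.46$. For possibly nonsymmetric coefficients within spectral-norm distance $R$ of $dI$, where $\frac{4\sqrt3}{7}d\le R\le d$ and the Sylvester operator is nonsingular, we prove that the worst-case threshold for a constant shift is exactly $2R/\sqrt3-d$.

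Stacking the columns of $X$ and $F$ into vectors $x$ and $f$ turns (1) into the linear complementarity problem (LCP)

$$x\ge0,\qquad w=\mathcal Ax-f\ge0,\qquad x^\top w=0, \tag{2}$$

with $\mathcal A=\mathcal H+\mathcal V$, $\mathcal H=I_n\otimes A$ and $\mathcal V=B^\top\otimes I_m$. The ADI method for (2) is due to Lin and Cryer [4]. We use the matrix form given in [11].

**Algorithm 1** Peaceman–Rachford ADI for LMECP (1)

1. Choose $X^{(0)}$ and shifts $r_k>0$. For $k=0,1,2,\dots$, carry out steps 2 and 3.
2. Find $X^{(k+\frac12)}\ge0$ such that
$$W^{(k+\frac12)}=(A+r_kI)X^{(k+\frac12)}+X^{(k)}(B-r_kI)-F\ge0,\qquad \langle X^{(k+\frac12)},W^{(k+\frac12)}\rangle=0.$$
3. Find $X^{(k+1)}\ge0$ such that
$$W^{(k+1)}=X^{(k+1)}(B+r_kI)+(A-r_kI)X^{(k+\frac12)}-F\ge0,\qquad \langle X^{(k+1)},W^{(k+1)}\rangle=0.$$

Unless stated otherwise, $r_k=r$ is constant. Number the half steps by $x_j=\mathrm{vec}(X^{(j/2)})$, and let $M_j=\mathcal H$ for odd $j$ and $M_j=\mathcal V$ for even $j$. The algorithm becomes

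$$w_j=(M_j+rI)x_j+(M_{j-1}-rI)x_{j-1}-f\ge0,\qquad x_j\ge0,\qquad x_j^\top w_j=0\qquad(j\ge1). \tag{3}$$

This form also makes sense for splittings without Kronecker structure.

For linear systems with positive definite $\mathcal H$ and $\mathcal V$, the method of Peaceman and Rachford [8] converges for every $r>0$. Its extension to monotone operators by Lions and Mercier [5] does not cover (3), because (3) discards the slack $w_j$ after each half step. For symmetric LCPs, the classical tool is descent of the quadratic objective [1, 4, 6]. Applied to each half step, it requires $2r>\|\mathcal H-\mathcal V\|$, where $\|\cdot\|$ denotes the Euclidean or spectral norm.

The closest work is [11], which states four convergence theorems. Two are general contraction criteria. The theorem for $H_+$-matrices requires the shift to be at least the largest diagonal entry of $\mathcal H$ and $\mathcal V$. The theorem for commuting Hermitian positive definite matrices requires it to be at least the midpoint of each spectral interval. We show at the end that, for the five-point Laplacian, all these conditions need a shift of about half the largest eigenvalue of $A$ or more.

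Our proof does not require the half steps to be contractions. It uses a quadratic inequality that links several consecutive half steps. This approach comes from absolute stability theory and its use in optimization [3]. In particular, [2, 7] strengthen such inequalities by using nonnegativity and complementarity in addition to monotonicity. Periodic orbits are an established way to show that a stability bound cannot be improved [9]. The contributions here are the inequality of Lemma 1, the convergence theorem that follows from it, and the cycles of Algorithm 1.

First, we state the general result. Assume that

$$\|\mathcal H-dI\|\le R,\qquad \|\mathcal V-dI\|\le R,\qquad 0\le R\le d. \tag{4}$$

For (1), this means $\|A-dI\|\le R$ and $\|B-dI\|\le R$. The inequality $\|M-dI\|\le d$ is equivalent to

$$\|Mz\|^2\le 2d\,z^\top Mz\quad\text{for all }z. \tag{5}$$

Hence any two matrices with positive definite symmetric parts satisfy (4) for suitable $d$ and $R$. Denote

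$$\gamma=\frac2{\sqrt3}-1=\frac1{3+2\sqrt3}\approx0.1547,\qquad \nu=\lambda_{\min}\Big(\frac{\mathcal A+\mathcal A^\top}2\Big).$$

**Theorem 1** *Let $\mathcal H$ and $\mathcal V$ be real matrices satisfying (4), not necessarily symmetric or commuting, and let $\mathcal A=\mathcal H+\mathcal V$ be nonsingular. Suppose that $r>0$ and*

$$4R^2<(d+r)\min\{3d+3r,\;2d+10r\}. \tag{6}$$

*Then $\nu>0$, and (2) has a unique solution $x_*$ for every $f$. For every $x_0$, iteration (3) is well defined and*

$$\|x_j-x_*\|\le Cq^j\|x_0-x_*\|,$$

*where $C$ and $q<1$ depend only on $d$, $R$, $r$ and $\nu$.*

The right-hand side of (6) increases with $d$ and $r$. The minimum equals $3d+3r$ exactly when $r\ge d/7$, and $\gamma>1/7$. These facts give three simpler forms of the condition.

- Condition (6) holds whenever $r>\gamma R$.
- If $R\le d/\sqrt2$, it holds for every $r>0$.
- If $R\ge\frac{4\sqrt3}7d$, it is equivalent to $r>2R/\sqrt3-d$.

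The last case is that of ill-conditioned problems, with $(d+R)/(d-R)\ge(7+4\sqrt3)^2\approx194$. Theorem 2 will show that (6) cannot be weakened there.

For the proof, denote

$$\delta_j=x_{j+1}-x_j,\qquad \sigma_j=\delta_j+\delta_{j-1},\qquad \tau_j=\delta_j-\delta_{j-1},\qquad u_j=w_{j+1}-w_j,$$

$$a_j=w_j^\top x_{j-1},\qquad b_j=w_j^\top x_{j+1},\qquad c_j=w_j^\top x_{j-2}.$$

Given $\kappa\ge0$, also denote

$$E_j=\|u_j\|^2+r^2\|\tau_j\|^2+\kappa\|\sigma_j\|^2,\qquad \Gamma=6r^2+\kappa+\min\{\kappa,r^2\}.$$

The following lemma uses only complementarity.

**Lemma 1** *Let $r>0$ and $\kappa\ge0$. Let $x_j,w_j\ge0$ be any vectors with $x_j^\top w_j=0$ for $j\ge1$. Then, for $\ell\ge2$ and $N\ge\ell+2$,*

$$\sum_{j=\ell+2}^Na_j\le\frac1{\sqrt{8\Gamma}}\sum_{j=\ell}^NE_j+\sum_{j=\ell}^N(b_j+c_{j+1}). \tag{7}$$

*Proof.* Every term is a sum over coordinates, and complementarity holds in each coordinate. We may therefore assume that $x_j$ and $w_j$ are scalars. Put $\kappa_1=\min\{\kappa,r^2\}$ and $\kappa_2=\kappa-\kappa_1$, so that $\Gamma=6r^2+2\kappa_1+\kappa_2$. For $i\ge2$, let

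$$\alpha_i=\max\{x_{i-1}-2x_i,0\},\qquad \beta_i=\max\{x_{i+1}-2x_i,0\}.$$

We claim that

$$r^2\tau_i^2+\kappa\sigma_i^2\ge(r^2+\kappa_1)(\alpha_i^2+\beta_i^2)+\kappa_2\sigma_i^2. \tag{8}$$

If $\alpha_i,\beta_i>0$, then $\tau_i\ge\alpha_i+\beta_i$ and $\sigma_i=\beta_i-\alpha_i$, so (8) follows from $\kappa_1\le r^2$. If $\beta_i>0=\alpha_i$, then $\tau_i\ge\beta_i$ and $\sigma_i\ge\beta_i$. If $\alpha_i>0=\beta_i$, then $\tau_i\ge\alpha_i$ and $-\sigma_i\ge\alpha_i$. Both cases give (8), and the case $\alpha_i=\beta_i=0$ is immediate.

Let $\mathcal T$ be the set of $j\in\{\ell+2,\dots,N\}$ with $a_j>0$. For $j\in\mathcal T$ we have $w_j>0$ and $x_{j-1}>0$, hence $x_j=w_{j-1}=0$. In particular, $\mathcal T$ contains no two consecutive integers.

Fix $j\in\mathcal T$ and write $y=x_{j-1}$. Then

$$\alpha_j=y,\qquad \beta_{j-2}=y-\min\{y,2x_{j-2}\},\qquad \sigma_j=x_{j+1}-y,\qquad \tau_{j-1}=x_{j-2}-2y.$$

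Consequently

$$(r^2+\kappa_1)(\alpha_j+\beta_{j-2})-\kappa_2\sigma_j-2r^2\tau_{j-1}=\Gamma(y-t),$$

where

$$\Gamma t=(r^2+\kappa_1)\min\{y,2x_{j-2}\}+2r^2x_{j-2}+\kappa_2x_{j+1}.$$

In particular, $0\le t\le x_{j-2}+x_{j+1}$. Apply the Cauchy–Schwarz inequality with weights $(r^2+\kappa_1,\,r^2+\kappa_1,\,\kappa_2,\,r^2)$ to the vectors $(\alpha_j,\beta_{j-2},\sigma_j,\tau_{j-1})$ and $(1,1,-1,-2)$. The second vector has squared weighted norm $\Gamma$, so

$$T_j:=(r^2+\kappa_1)(\alpha_j^2+\beta_{j-2}^2)+\kappa_2\sigma_j^2+r^2\tau_{j-1}^2\ge\Gamma(y-t)^2.$$

Since $w_{j-1}=0$, we also have

$$u_{j-1}^2+u_j^2\ge\tfrac12(u_{j-1}-u_j)^2=\tfrac12(2w_j-w_{j+1})^2.$$

Adding these bounds and using $\xi^2+\eta^2\ge2\xi\eta$ gives

$$u_{j-1}^2+u_j^2+T_j\ge\sqrt{2\Gamma}\,(2w_j-w_{j+1})(y-t)\ge\sqrt{8\Gamma}\,(a_j-b_j-c_j-c_{j+1}). \tag{9}$$

Now sum (9) over $j\in\mathcal T$. As $\mathcal T$ has no consecutive elements, no $u_i^2$ and no $c_i$ occurs twice. For the same reason, an index $i=j-1$ with $j\in\mathcal T$ cannot equal $j'$ or $j'-2$ with $j'\in\mathcal T$. Such an index therefore contributes only $r^2\tau_i^2$ to $\sum_{j\in\mathcal T}T_j$. Every other index contributes at most the right-hand side of (8). All these indices lie between $\ell$ and $N$, so the left-hand sides of (9) add up to at most $\sum_{i=\ell}^NE_i$. This proves (7). ∎

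*Proof of Theorem 1.* By (4), both $\mathcal H$ and $\mathcal V$ satisfy (5). Hence $M_j+rI$ is positive definite, and

$$z^\top\mathcal Az\ge\frac{\|\mathcal Hz\|^2+\|\mathcal Vz\|^2}{2d}\ge\frac{\|\mathcal Az\|^2}{4d}>0\qquad(z\ne0).$$

Thus $\nu>0$. An LCP whose matrix is positive definite, symmetric or not, has exactly one solution [1]. This applies to (2) and to every subproblem in (3).

We may assume $d\ge3r$. Otherwise $\|M_j-3rI\|\le R+3r-d\le3r$, and both (4) and (6) hold with $(d,R)$ replaced by $(3r,3r)$. Take $\kappa=d^2-R^2$, so that

$$2\Gamma=\min\{12r^2+4\kappa,\;14r^2+2\kappa\}.$$

The inequality $(d-3r)^2<12r^2+4\kappa$ is equivalent to $4R^2<3(d+r)^2$. The inequality $(d-3r)^2<14r^2+2\kappa$ is equivalent to $2R^2<(d+r)(d+5r)$. Therefore (6) says precisely that

$$\theta:=\frac{d-3r}{\sqrt{2\Gamma}}\in[0,1).$$

Subtract two consecutive equations in (3). Since $M_{j+1}=M_{j-1}$,

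$$u_j-r\tau_j=M_{j+1}\sigma_j\qquad(j\ge1). \tag{10}$$

By (4),

$$0\ge\|u_j-r\tau_j-d\sigma_j\|^2-R^2\|\sigma_j\|^2=E_j-2r\,u_j^\top\tau_j-2d\,u_j^\top\sigma_j+2rd\,\tau_j^\top\sigma_j.$$

We have $\tau_j^\top\sigma_j=\|\delta_j\|^2-\|\delta_{j-1}\|^2$, and complementarity gives

$$u_j^\top\tau_j=-2a_{j+1}-a_j-b_j+c_{j+1},\qquad u_j^\top\sigma_j=a_j-b_j-c_{j+1}.$$

With $\Phi_j=2rd\|\delta_{j-1}\|^2+4ra_j$, the inequality becomes

$$E_j+\Phi_{j+1}-\Phi_j+2(d+r)b_j+2(d-r)c_{j+1}\le2(d-3r)a_j. \tag{11}$$

For $j\ge2$, the quantities $a_j$, $b_j$, $c_{j+1}$ and $\Phi_j$ are nonnegative. Sum (11) from $\ell\ge2$ to $N\ge\ell+2$, and apply Lemma 1 to the right-hand side. The terms $b_j$ and $c_{j+1}$ produced by the lemma have coefficient $2(d-3r)$, so those on the left absorb them. Dropping $\Phi_{N+1}$ leaves

$$(1-\theta)\sum_{j=\ell}^NE_j\le\Phi_\ell+2(d-3r)(a_\ell+a_{\ell+1}). \tag{12}$$

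Hence $S_\ell=\sum_{j\ge\ell}E_j$ is finite for every $\ell\ge1$.

We next show that $S_\ell$ decays geometrically. Below, $C_1,C_2,\dots$ are positive constants depending only on $d,R,r,\nu$. Add (10) at $j$ and at $j+1$, using $\sigma_j=2\delta_j-\tau_j$ and $\sigma_{j+1}=2\delta_j+\tau_{j+1}$. This gives

$$2\mathcal A\delta_j=u_j+u_{j+1}+(M_{j+1}-rI)\tau_j-(M_j+rI)\tau_{j+1}.$$

Since $\|\mathcal Az\|\ge\nu\|z\|$, it follows that

$$\|\delta_j\|^2\le C_1(E_j+E_{j+1})\qquad(j\ge1). \tag{13}$$

For $j\ge2$ we then have

$$a_j\le a_j+b_{j-1}=-u_{j-1}^\top\delta_{j-1}\le C_2(E_{j-1}+E_j).$$

Substitution into (12) yields

$$S_{\ell+2}\le S_\ell\le C_3(E_{\ell-1}+E_\ell+E_{\ell+1})=C_3(S_{\ell-1}-S_{\ell+2})\qquad(\ell\ge2).$$

Define $q\in(0,1)$ by $q^6=C_3/(1+C_3)$. Then $S_{\ell+2}\le q^6S_{\ell-1}$ and $S_1\le(1+C_3)(E_1+E_2+E_3)$. By (13),

$$\|\delta_j\|^2\le C_4q^{2j}(E_1+E_2+E_3)\qquad(j\ge1). \tag{14}$$

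It remains to pass from differences to errors. Let $e_j=x_j-x_*$ and $w_*=\mathcal Ax_*-f$. For $j\ge0$,

$$w_{j+1}-w_*=(M_{j+1}+rI)e_{j+1}+(M_j-rI)e_j=\mathcal Ae_{j+1}-(M_j-rI)\delta_j.$$

The inner product of this vector with $e_{j+1}$ equals $-w_{j+1}^\top x_*-w_*^\top x_{j+1}\le0$. Its two expressions therefore give

$$\|e_{j+1}\|\le\frac{|d-r|+R}{r+d-R}\|e_j\|,\qquad \|e_{j+1}\|\le\frac{|d-r|+R}{\nu}\|\delta_j\|. \tag{15}$$

The vectors in $E_1,E_2,E_3$ are linear in $e_0,\dots,e_4$, so the first bound shows that $E_1+E_2+E_3\le C_5\|e_0\|^2$. It also controls $e_1$. The second bound and (14) give the required estimate for all later errors. ∎

Next, we show that the threshold is attained by a $3\times3$ Lyapunov-like problem. Read row and column indices modulo 3, and let $Q$ be the cyclic permutation matrix with $(QX)_{il}=X_{i+1,l}$.

**Theorem 2** *Let $0<R\le d$, let $F$ be the $3\times3$ matrix of ones, and let*

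$$A=dI+\frac R{\sqrt3}(Q-I),\qquad B=A^\top.$$

*Then (4) holds and $\mathcal A$ is positive definite. For every $r$ with $0<r\le2R/\sqrt3-d$, Algorithm 1 has an orbit of period three.*

*Consequently, if $\frac{4\sqrt3}7d\le R\le d$, a constant shift $r>0$ gives convergence from every initial guess on all problems satisfying (4) with nonsingular $\mathcal A$ if and only if*

$$r>\frac{2R}{\sqrt3}-d.$$

*Proof.* Since $\|Q-I\|=\sqrt3$, condition (4) holds. The symmetric part of $A$ has eigenvalues $d$ and $d-\sqrt3R/2>0$, so $\mathcal A$ is positive definite.

Let $Z_j$ have entry 1 at $(i,l)$ when $i+l\equiv j\pmod3$, and entry 0 otherwise. The matrices $Z_{j-1},Z_j,Z_{j+1}$ have disjoint supports and sum to $F$. Moreover, $QZ_j=Z_jQ^\top=Z_{j-1}$. With $h=R/\sqrt3$, this gives

$$AZ_j=Z_jB=(d-h)Z_j+hZ_{j-1}.$$

Put $\varphi=d-h+r>0$ and $X^{(j/2)}=Z_j/\varphi$. In either kind of half step, the slack satisfies

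$$\begin{aligned}\varphi W^{((j+1)/2)}&=\varphi Z_{j+1}+hZ_j+(d-h-r)Z_j+hZ_{j-1}-\varphi F\\&=(h-2r)Z_j+(2h-d-r)Z_{j-1}.\end{aligned}$$

The second coefficient is nonnegative by assumption. The first is nonnegative because $2r\le4h-2d\le h$. The slack is orthogonal to $Z_{j+1}$, so these matrices are the unique solutions of the successive subproblems. Thus $X^{(k)}=Z_{2k}/\varphi$ has period three. The last assertion follows by combining this with Theorem 1. ∎

The convergence result also allows slowly varying shifts.

**Corollary 1** *Let $\mathcal H,\mathcal V$ be as in Theorem 1, and let $J$ be a compact interval of positive shifts satisfying (6). There is $\eta>0$ such that the ADI iteration converges geometrically from every initial guess whenever all $r_k\in J$ and $|r_{k+1}-r_k|\le\eta$ for all large $k$.*

*Proof.* In the proof of Theorem 1, $\theta$ stays below a fixed number less than 1 and the constants $C_i$ stay bounded for $r\in J$. Hence there is $K$ such that $K$ full steps with any fixed $r\in J$ reduce the error by a factor of at least 4.

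Let $y$ and $y'$ be the results of half steps of the same kind from $x$ and $x'$, with shifts $r,r'\in J$. Subtracting their equations and using complementarity, as for (15), gives

$$r\|y-y'\|\le(|d-r|+R)\|x-x'\|+|r-r'|\,\|y'-x'\|.$$

By the first bound in (15), $\|y'-x'\|$ is at most a fixed multiple of $\|x'-x_*\|$. For large $k$, start from $x_{2k}$ and compare $K$ actual steps with $K$ steps using the fixed shift $r_k$. The shifts differ by at most $K\eta$. By induction, the final iterates differ by at most $C'\eta\|x_{2k}-x_*\|$, with $C'$ independent of $k$ and $\eta$. If $C'\eta\le1/4$, the actual error is halved every $K$ steps. ∎

The explicit bounds in [11] allow the shifts to vary freely. In our notation they give $r_k\ge d>R$, after the scaling below in the $H_+$ case. In that range, the first bound in (15) already gives convergence provided $\sum_k1/r_k=\infty$. We make no claim about freely varying shifts throughout the larger range (6).

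We now turn to $H_+$-matrices. These are matrices with positive diagonal whose comparison matrix is a nonsingular $M$-matrix. The comparison matrix keeps the diagonal and replaces each other entry by minus its absolute value. Write $\rho(\cdot)$ for the spectral radius and $|\cdot|$ for the entrywise absolute value.

**Theorem 3** *Let $A$ and $B$ be $H_+$-matrices, let $d$ be their largest diagonal entry, and let*

$$R=\max\{\rho(|dI-A|),\ \rho(|dI-B|)\}.$$

*Then $R<d$. For every constant shift $r>0$ satisfying (6), Algorithm 1 converges geometrically to the unique solution of (1) from any initial guess. In particular, $r\ge\gamma d$ suffices.*

The corresponding requirement in [11, Theorem 2] is $r\ge d$.

*Proof.* The comparison matrix of $A$ is $dI-|dI-A|$. It is a nonsingular $M$-matrix exactly when $\rho(|dI-A|)<d$; see [10]. The same holds for $B$, so $R<d$. Choose $R'\in(R,d)$ for which (6) still holds.

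We use the standard Perron scaling. Choose an entrywise positive matrix $P\ge|dI-A|$ with $\rho(P)\le R'$, and let $y,z>0$ be its right and left Perron vectors. Put $S=\mathrm{diag}(\sqrt{z_i/y_i})$. The positive vector $(\sqrt{y_iz_i})_i$ is an eigenvector of both $SPS^{-1}$ and its transpose, with eigenvalue $\rho(P)$. Hence

$$\|SAS^{-1}-dI\|\le\|SPS^{-1}\|=\rho(P)\le R'.$$

Likewise, there is a positive diagonal $T$ with $\|T^{-1}BT-dI\|\le R'$.

The substitution $(X,W)\mapsto(SXT,SWT)$ preserves nonnegativity and entrywise complementarity. It transforms (1) and Algorithm 1 into the same problem and algorithm with data $SAS^{-1}$, $T^{-1}BT$ and $SFT$. Theorem 1 applies to these data. Finally, $r\ge\gamma d$ implies $r>\gamma R$ and hence (6). ∎

For symmetric positive definite matrices, Theorem 1 removes the commutativity assumption of [11, Theorem 4] and lowers its bound. If $\mu$ and $L$ are the smallest and largest of all eigenvalues of $\mathcal H$ and $\mathcal V$, that bound is at least $(L+\mu)/2$. The matrices of Theorem 2 are nonsymmetric, so we also give a symmetric cycle.

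**Theorem 4** *(a) Let $\mathcal H$ and $\mathcal V$ be real symmetric matrices with eigenvalues in $[\mu,L]$, where $\mu>0$. Iteration (3) converges geometrically to the unique solution from any initial vector if $r>0$ satisfies (6) with $d=(L+\mu)/2$ and $R=(L-\mu)/2$. In particular, it does so if*

$$r>\frac{L-\mu}{6+4\sqrt3}.$$

*(b) If $0<r<L/(12+8\sqrt3)$, there are symmetric $A,B\in\mathbf R^{12\times12}$ with eigenvalues in $(0,L]$, and a matrix $F$, for which Algorithm 1 has an orbit of period three.*

*Proof.* Part (a) is a special case of Theorem 1.

For (b), scale the data so that $r=1$. Choose $p$ with $1+2/\sqrt3<p<L/12$. Let $\mathbf 1\in\mathbf R^{12}$ be the vector of ones, and let $v$ have six entries $1$ followed by six entries $-1$. For a small $\mu>0$, set

$$A=\mu I+p\,\mathbf 1\mathbf 1^\top,\qquad B=\mu I+p\,vv^\top.$$

Their eigenvalues $\mu$ and $\mu+12p$ lie in $(0,L]$. Put $Y=(\mathbf 1\mathbf 1^\top-vv^\top)/2$ and $U=\mathbf 1\mathbf 1^\top-I-Y$. Then $I,Y,U$ are zero-one matrices with disjoint supports, and

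$$\mathbf 1\mathbf 1^\top=I+U+Y,\qquad vv^\top=I+U-Y,\qquad Y\mathbf 1=6\cdot\mathbf 1,\qquad Yv=-6v.$$

Let $s=p+\mu$ and $t=6p/(3s^2+1)$. Define sequences of period three by

$$(\xi_0,\xi_1,\xi_2)=(1,0,0),\qquad (z_0,z_1,z_2)=t\,(-2s,\ s+1,\ s-1),\qquad g_j=z_j+6\xi_j.$$

Checking the three residues of $j$ shows that

$$(1+s)z_j+(1-s)z_{j-1}+6p(\xi_j-\xi_{j-1})=0. \tag{16}$$

With $\varepsilon_j=(-1)^{j+1}$ and $y=\max_j|z_j|$, set

$$X_j=(y+\varepsilon_jz_j)I+\xi_jY\ge0.$$

The product $AX_j$ for odd $j$, and the product $X_jB$ for even $j$, both equal

$$P_j=\mu X_j+p(y+\varepsilon_jg_j)(I+U+\varepsilon_jY).$$

The slack of the half step from $X_{j-1}$ to $X_j$ is $W_j=P_j+P_{j-1}+X_j-X_{j-1}-F$. By (16),

$$W_j+F=2sy\,I+\omega_jY+\psi_jU,$$

where

$$\omega_j=(1+\mu)\xi_j-(1-\mu)\xi_{j-1}+p(g_j+g_{j-1}),\qquad \psi_j=2py+p\,\varepsilon_j(g_j-g_{j-1}).$$

The sequence $\omega_j$ has period three, and

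$$\omega_1-\omega_0=2(pt-1),\qquad \omega_2-\omega_0=p\big((3s+1)t-6\big)-1-\mu.$$

As $\mu\to0$, these differences tend to

$$\frac{2(3p^2-1)}{3p^2+1}\qquad\text{and}\qquad\frac{3p^2-6p-1}{3p^2+1}.$$

Both limits are positive because $p>1+2/\sqrt3$. Fix $\mu>0$ so small that both differences are positive. Let $\psi$ be the minimum of the periodic sequence $\psi_j$, and take $F=2sy\,I+\omega_0Y+\psi U$. Then

$$W_j=(\omega_j-\omega_0)Y+(\psi_j-\psi)U\ge0.$$

Since $\xi_j(\omega_j-\omega_0)=0$, we have $\langle X_j,W_j\rangle=0$. Hence Algorithm 1, started at $X_0$, produces $X^{(k)}=X_{2k}$, which has period three. ∎

Thus a restriction on the shift is needed even for commuting symmetric positive definite matrices, in contrast with linear systems. For this class, Theorem 4 determines the best bound depending only on $L$ to within a factor of two. We do not determine it exactly. Nor do we claim that (6) is optimal for $H_+$-matrices or when $R<\frac{4\sqrt3}7d$.

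Finally, we compare the conditions on the obstacle problem for the five-point Laplacian. Let $A=B=\mathrm{tridiag}(-1,2,-1)$ have order $m\ge2$, so that (4) holds with $d=2$ and $R=2\cos\frac\pi{m+1}$. Theorems 2 and 4 of [11] require $r\ge2$, and the descent condition requires $r>R$.

The other two theorems of [11] also require $r>R$. They involve the matrices

$$\Lambda=(\alpha I+\mathcal H+rI)^{-1}(\alpha I-\mathcal H-rI),\qquad K=2(\alpha I+\mathcal H+rI)^{-1}(\mathcal V-rI),$$

with a parameter $\alpha$. They bound the first half step by $(I-|\Lambda|)^{-1}|K|$ when $\rho(|\Lambda|)<1$, or by $\|K\|/(1-\|\Lambda\|)$ when $\|\Lambda\|<1$ in some matrix norm. The second half step is treated in the same way. Now

$$(I-\Lambda)^{-1}K=G_1:=(\mathcal H+rI)^{-1}(\mathcal V-rI).$$

Define $G_2$ by exchanging $\mathcal H$ and $\mathcal V$. By the Neumann series, the two criteria imply $\rho(|G_2||G_1|)<1$ and $\rho(G_1)\rho(G_2)<1$, respectively. For $r\le R$, however, both $G_1$ and $G_2$ have the eigenvalue

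$$\chi=\frac{2+R-r}{2-R+r}\ge1.$$

Moreover, if $z$ is the Perron vector of $2I-A$, then $z\otimes z$ is an eigenvector of both $|G_1|$ and $|G_2|$ with eigenvalue $\chi$. Both criteria therefore fail.

On fine grids, all these earlier conditions require a shift close to 2 or larger. Theorem 1 allows every $r\ge2\gamma\approx0.3094$ on every grid.

This also improves the convergence factor. If the solution is strictly positive, the iteration eventually coincides with linear ADI. For fixed $r$ and large $m$, its convergence factor per full step is

$$\Big(\frac{r-\mu}{r+\mu}\Big)^2=1-\frac{4\mu}r+O(\mu^2),\qquad \mu=2-R.$$

Replacing $r=2$ by $r=2\gamma$ then divides the asymptotic number of steps by a factor that tends to $3+2\sqrt3$ as the grid is refined.
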